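\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\psihat}{\hat{\psi}}
\newcommand{\Uhat}{\widehat{U}}
\newcommand{\Ct}{\widehat{C}_{\mathrm{trans}}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Transformation conformal prediction regions and a characterization of
the Gaussian and gamma families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A common way to calibrate a regression model is to apply the fitted
distribution function to each outcome and pool the results. We ask for which
models a prediction region calibrated in this way can be both valid under
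misspecification and asymptotically of minimal length when the model is
correct. This is possible exactly when the highest density regions occupy the
same quantile levels at every value of the predictor. The same condition is
necessary and sufficient for validity of the transformation conformal region
of Eck and Crawford. We then find the continuous generalized linear models
(GLMs) that satisfy it. With a free dispersion parameter, and at any single
coverage level, they are the Gaussian and gamma models. With fixed dispersion,
the regular families that satisfy it at all levels are the Gaussian, the gamma,
and the families whose densities all decrease or all increase. We also measure
what is lost in other models. The transformation region has finite sample
coverage at least $1-2\alpha$ in every unimodal model, and this is sharp. For
inverse Gaussian regression, a nominal $90\%$ region has worst case coverage
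$85.0\%$. For a bimodal GLM, coverage can tend to zero.
\end{abstract}

\section{Introduction}

\citet{vovk2005} showed how to turn any symmetric scoring of iid observations
$(X_i,Y_i)$ into a prediction region $C$ that satisfies
\begin{equation}\label{valid}
  \Prob\{Y_{n+1}\in C(X_{n+1})\}\geq 1-\alpha
\end{equation}
for every sample size and every distribution. \citet{lei2014} pursued a second
goal alongside \eqref{valid}: the region should converge to the conditional
highest density region, the shortest set of conditional probability $1-\alpha$.

The probability integral transform (PIT) is an attractive route to both goals.
If the working model is correct, the values $U_i=F(Y_i|X_i)$ are uniform and
independent of the predictors. They can then be pooled, and no binning of the
predictor space is needed. This idea underlies the conformal methods of
\citet{chernozhukov2021} and \citet{izbicki2020}, and the recalibration methods
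of \citet{kuleshov2018} and \citet{vovk2020}. In its basic form it keeps the
central $1-\alpha$ fraction of the pooled ranks. The result is valid, but it is
too long when the density is skewed.

\citet{eck2019} proposed keeping instead the ranks that correspond to the
fitted highest density region at the new predictor value. They state that this
transformation conformal region is asymptotically minimal and remains valid
under misspecification, for a class of models that includes skewed and
multimodal GLMs. Their numerical work uses Gaussian and gamma working models.
However, the retained ranks depend on the new predictor, so the observations
are not treated symmetrically. This leads to a question that appears not to
have been asked: \emph{for which models can calibration by the pooled PIT give
both validity and minimal length?}

We answer it in three steps. Theorem~\ref{thm:equiv} reduces the question, for
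the transformation region and for every other pooled method, to a condition on
the model alone. Theorems~\ref{thm:free} and~\ref{thm:fixed} classify the GLMs
that satisfy the condition. Among GLMs with a free dispersion parameter, the two
families used by \citet{eck2019} are the only ones. Theorem~\ref{thm:worst} and
Proposition~\ref{prop:price} give the coverage, or the length, that is lost in
other families.

The classification adds to a line of characterizations of exponential families.
\citet{lindley1958} and \citet{ferguson1962} found the exponential families
that are location or scale families. \citet{letac2018} and \citet{piccioni2020}
characterized the Gaussian and gamma families by assuming that one quantile
moves with the parameter in a prescribed way. Our hypothesis prescribes neither
a group action nor the motion of any quantile. It says only that the shortest
prediction regions have tail probabilities that do not depend on the parameter.

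\section{Background}

\subsection{Highest density regions on the probability scale}

Let $\X=[0,1]^d$, let $\Y$ be an open interval, and let $\nu$ be Lebesgue
measure. The data are iid from an arbitrary distribution $P$ on $\X\times\Y$.
The working model has densities $p_\psi(\cdot|x)$ on $\Y$, distribution
functions $F_\psi(\cdot|x)$, and quantile functions $Q_\psi(\cdot|x)$.

\medskip\noindent{\bf Assumption 1}.
Each $p_\psi(\cdot|x)$ is positive and continuous on $\Y$ and takes each value
finitely many times. For each $x$, both $p_\psi(y|x)$ and $F_\psi(y|x)$ are
Lipschitz in $\psi$, locally uniformly in $(y,\psi)$.
\medskip

For such a density $p$ with quantile function $Q$, let $g=p\circ Q$ be the
density-quantile function of \citet{parzen1979}. If $U$ is uniform on $(0,1)$,
then $g(U)$ has no atoms and its support is an interval. It therefore has a
unique $\alpha$-quantile $t$, and the highest density region is $\{p>t\}$.

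\begin{defn}[window]
The window $W$ of $p$ is the closure in $[0,1]$ of $\{u:g(u)>t\}$. We write
$W_\psi(x)$ and $C_\psi(x)$ for the window and the highest density region of
$p_\psi(\cdot|x)$. The model has common windows at level $\alpha$ if, for each
$\psi$, the set $W_\psi(x)$ does not depend on $x$.
\end{defn}

A window is a finite union of nondegenerate closed intervals of total length
$1-\alpha$. It is unchanged by increasing affine maps of $y$. For a unimodal
density, $W=[w,w+1-\alpha]$, where $w\in[0,\alpha]$ is the probability left in
the lower tail.

\subsection{Calibration by the pooled transform}

The transformation region $\Ct$ of \citet[Section 3.2]{eck2019} is defined as
follows. Set $(X_{n+1},Y_{n+1})=(x,y)$ and compute an estimate $\psihat$ that is
symmetric in all $n+1$ observations, such as the maximum likelihood estimator
(MLE). Let $\Uhat_i=F_{\psihat}(Y_i|X_i)$, with order statistics $\Uhat_{[j]}$
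and $\Uhat_{[0]}=0$. Then $y\in\Ct(x)$ when
\begin{equation}\label{region}
  \Uhat_{[\lfloor(n+1)l\rfloor]}\leq\Uhat_{n+1}\leq\Uhat_{[\lceil(n+1)r\rceil]}
  \quad\text{for some component $[l,r]$ of $W_{\psihat}(x)$.}
\end{equation}
They also give a version with strict inequalities. That region is smaller, so
our examples of undercoverage apply to it as well.

We also consider all methods that see the calibration sample only through its
PIT values.

\begin{defn}[pooled method]
A pooled method takes a working parameter $\psi'$, the values
$F_{\psi'}(Y_i|X_i)$ for $i\leq n$, and a point $x$. It returns a jointly
measurable, possibly randomized set $C(x)\subseteq\Y$. It is valid if
\eqref{valid} holds for every $n$, $\psi'$ and $P$.

It is asymptotically minimal if the following holds whenever the data follow
some $p_\psi$, with any distribution of $X$. For some $\sqrt n$-consistent
sequence $\psi'=\tilde\psi_n$ independent of the data,
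$\nu\{C(x)\triangle C_\psi(x)\}\to0$ in probability for every $x$.
\end{defn}

Validity for each fixed $\psi'$ is the usual guarantee of split conformal
prediction. The minimality requirement is weak. It asks for no rate, and it
allows the method to be given the true parameter.

\section{Transformation conformal prediction for parametric models}

\subsection{Validity via common windows}

Define $\omega_\psi=\nu\{\bigcap_{x\in\X}W_\psi(x)\}$. Exchangeability gives the
following guarantee.

\begin{lem}\label{lem:lower}
For every $n$ and $P$,
$\Prob\{Y_{n+1}\in\Ct(X_{n+1})\}\geq\inf_\psi\omega_\psi$.
\end{lem}

\begin{proof}
Let $R$ be the rank of $\Uhat_{n+1}$, with ties broken at random. Put
$V=(R-\xi)/(n+1)$, where $\xi$ is an independent uniform variable. Given the
unordered sample of size $n+1$, the estimate $\psihat$ is fixed and $V$ is
uniform on $(0,1)$. If $V\in[l,r]$, then
$\lfloor(n+1)l\rfloor\leq R\leq\lceil(n+1)r\rceil$. Thus $Y_{n+1}$ is covered
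whenever $V\in W_{\psihat}(X_{n+1})$, and in particular whenever
$V\in\bigcap_xW_{\psihat}(x)$.
\end{proof}

For the converse we need the estimator to be consistent when finitely many
moments are correct.

\medskip\noindent{\bf Assumption 2}.
For each $\psi$ and $x_0\neq x_1$ there are $\varepsilon_0>0$ and a continuous
vector-valued function $S$ on $\Y$, integrable under both $p_\psi(\cdot|x_j)$,
with the following property. Let $X$ be uniform on $\{x_0,x_1\}$. Suppose that
each true conditional density is within a factor $1\pm\varepsilon_0$ of
$p_\psi(\cdot|x_j)$ and gives $S(Y)$ the same mean. Then
$p_{\psihat}(\cdot|x_j)\to p_\psi(\cdot|x_j)$ locally uniformly, in
probability, for $j=0,1$.

\begin{thm}\label{thm:equiv}
Fix $0<\alpha<1$ and suppose that Assumption 1 holds. The following are
equivalent:
\begin{itemize}
\item[(a)] the model has common windows at level $\alpha$;
\item[(b)] some valid pooled method is asymptotically minimal.
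\end{itemize}
Under Assumption 2 they are also equivalent to:
\begin{itemize}
\item[(c)] $\Ct$ satisfies \eqref{valid} for every $n$ and $P$.
\end{itemize}
\end{thm}

{\bf Remarks}:
\begin{enumerate}
\item This theorem and the results below are proved in the Appendix. When (a)
fails, the coverage of $\Ct$ converges to a number below $1-\alpha$ under a
distribution whose density ratio to the model is as close to $1$ as we please.

\item Under that distribution the pooled PIT is exactly uniform, because errors
at two predictor values cancel. This kind of cancellation is familiar in
forecast evaluation \citep{hamill2001,gneiting2007}.

\item Lemma 4 of \citet{eck2019} gives validity for a fixed conformity measure
on the PIT scale. The measure they then choose is the indicator of a set that
depends on $X_{n+1}$, and the resulting scores need not be exchangeable.
Theorem~\ref{thm:equiv} identifies when their conclusion is still true.
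\end{enumerate}

\subsection{Exponential families and generalized linear models}

Let $p_\theta(y)=h(y)e^{\theta y-c(\theta)}$ be a natural exponential family of
densities on $\Y$. Let $\Theta$ be the interior of $\{c<\infty\}$, assumed
nonempty. The family is \emph{regular} if $\{c<\infty\}$ is open. The associated
dispersion model \citep{jorgensen1997} has densities
\[
  p_{\theta,k}(y)=h_k(y)\exp[k\{\theta y-c(\theta)\}],
\]
where $1/k$ is the dispersion. For integer $k$ this is the density of the
average of $k$ independent draws from $p_\theta$. In a GLM, $k$ does not depend
on $x$, and $\theta=\vartheta(\beta_0+x'\beta)$ for a continuously
differentiable bijection $\vartheta$ from an open interval onto $\Theta$. The
dispersion is \emph{fixed} if $k=1$. It is \emph{free} if the model includes
all large integers $k$ and the corresponding densities are bounded.

Any two values of $\theta$ can occur together in one regression. So a GLM has
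common windows exactly when, for each $k$, the window of $p_{\theta,k}$ does
not depend on $\theta$.

On a two-point design the fitted means are the two group averages. Hence
Assumption 2 holds with $S=y$ for known dispersion, and with $S=(y,y^2)$ for
the Pearson estimate of dispersion. For the full MLE in the Gaussian, gamma and
inverse Gaussian models, it holds with $S=(y,y^2)$, $(y,\log y)$ and $(y,1/y)$
respectively. Below, ``gamma'' includes shifted and reflected gamma families.

\begin{thm}\label{thm:free}
Fix any $0<\alpha<1$. A GLM with free dispersion that satisfies Assumption 1 has
common windows at level $\alpha$ if and only if its family is Gaussian or gamma.
\end{thm}

The proof lets the dispersion tend to zero. The next result needs no dispersion
parameter, and uses all levels instead.

\begin{thm}\label{thm:fixed}
A GLM with fixed dispersion and a regular family that satisfies Assumption 1
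has common windows at every level $0<\alpha<1$ if and only if one of the
following holds:
\begin{itemize}
\item[(a)] the family is Gaussian;
\item[(b)] the family is gamma;
\item[(c)] its densities are all decreasing, or all increasing.
\end{itemize}
\end{thm}

{\bf Remarks}:
\begin{enumerate}
\item By Theorem~\ref{thm:equiv}, these are the complete lists of GLMs, in the
two classes, for which pooled calibration can be valid and minimal. Neither
list depends on the link function.

\item Theorem~\ref{thm:fixed} does not assume that $h$ is unimodal, log-concave
or differentiable. Outside case (c), the proof derives these properties.

\item In case (c) the region is always one-sided. An example that is not gamma
is $h(y)=1+e^{-y}$ on $(0,\infty)$.
\end{enumerate}

\subsection{Coverage and length in other models}

The \emph{worst case coverage} of $\Ct$ is the infimum of its coverage over $n$
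and $P$. Our extremal unimodal example is the hyperbolic secant family
\citep{morris1982}, with fixed dispersion and log-concave densities
\begin{equation}\label{secant}
  p_\theta(y)=\frac{e^{\theta y}\cos\theta}{2\cosh(\pi y/2)},
  \qquad|\theta|<\pi/2 .
\end{equation}

\begin{thm}\label{thm:worst}
Let $0<\alpha\leq1/2$, let Assumption 1 hold, and let $\psihat$ equal the MLE
whenever it exists.
\begin{itemize}
\item[(a)] In every model with unimodal densities, the worst case coverage of
$\Ct$ is at least $1-2\alpha$. In the GLM \eqref{secant} it equals $1-2\alpha$.
\item[(b)] In the inverse Gaussian GLM with unknown dispersion, it lies between
$1-3\alpha/2$ and $1-3\alpha/2+\alpha^3/3$.
\item[(c)] There is a regular GLM with canonical link and at most two modes,
and a continuous distribution $P$, for which the coverage tends to zero.
\end{itemize}
\end{thm}

The conditional mean is correctly specified in all three examples. The data
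come from a Gaussian regression in (a) and from a gamma regression in (b).

No other minimal pooled method has a better guarantee, and restoring validity
has a cost in length. Put
$\Lambda_\alpha=\log\{(2-\alpha)/\alpha\}/\log(1/\alpha)$.

\begin{prop}\label{prop:price}
Let Assumption 1 hold, and fix the working parameter at $\psi$.
\begin{itemize}
\item[(a)] If a pooled method converges to $C_\psi(x)$ for every $x$ when the
data follow $p_\psi$, then
$\limsup_n\inf_P\Prob\{Y_{n+1}\in C(X_{n+1})\}\leq\omega_\psi$.
\item[(b)] For log-concave densities, the valid rule \eqref{region} with the
fixed window $[\alpha/2,1-\alpha/2]$ has limiting length at most
$\Lambda_\alpha\nu\{C_\psi(x)\}$ under $p_\psi$.
\item[(c)] For each $\varepsilon>0$, the GLM \eqref{secant} has a parameter
$\psi$ and a design under which every valid pooled method satisfies
$\E\nu\{C(X)\}\geq(\Lambda_\alpha-\varepsilon)\E\nu\{C_\psi(X)\}$ for every $n$.
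\end{itemize}
\end{prop}

For example, take $\alpha=0.1$ in \eqref{secant}. In the worst case, a minimal
pooled method covers at most $80\%$ of outcomes, and a valid one is longer than
the highest density region by at least $27.8\%$.

\section{Existing conformal techniques based on a fitted distribution}

The basic methods of \citet{chernozhukov2021} and \citet{izbicki2020} use the
fixed central window. They are valid in every model, and minimal for symmetric
unimodal densities. The recalibrated predictive distributions of
\citet{kuleshov2018} and \citet{vovk2020} are functions of the fitted model and
the pooled PIT values. Any region read off from them is a pooled method, so
Theorems~\ref{thm:equiv}--\ref{thm:fixed} apply to it.

Other methods compare each observation with its \emph{own} highest density
region before ranking. These include the shape-adjusted score of
\citet{chernozhukov2021}, the histogram method of \citet{sesia2021}, and
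HPD-split \citep{izbicki2022}. Recently, \citet{ohn2026} developed minimax
theory for conformal highest density sets, and \citet{wang2026} studied how
the allocation of tail probability affects length. Scores of this kind use the
pairs $(X_i,U_i)$. They are not pooled in our sense, and they are valid in
every model. Our results show when this use of the calibration predictors is
necessary.

\section{Discussion}

In Gaussian and gamma regression, the predictor changes only the location or
only the scale of the outcome. This is why the transformation region is valid
there. In every other GLM with free dispersion, the predictor also changes the
skewness, and pooling discards information that is needed for calibration. For
these models one should use a score from the previous paragraph. For a unimodal
working model, one can also keep $\Ct$ and run it with $\alpha/2$ in place of
$\alpha$, or $2\alpha/3$ for the inverse Gaussian, at a cost in length.

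We have not classified the families with fixed dispersion that have common
windows at just one level. Theorem~\ref{thm:equiv} still applies to them, but
the proof of Theorem~\ref{thm:fixed} uses more than one level.

\appendix
\section*{Appendix: Mathematical details}

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution
function.

\subsection*{Limits of windows and of coverage}

\begin{lem}\label{lem:cont}
Let $p_j$ and $p$ be densities as in Assumption 1, possibly on different
intervals. Suppose that $p_j\to p$ locally uniformly on the interval where $p$
is positive. Then $g_j\to g$ locally uniformly on $(0,1)$, and $t_j\to t$. If
$u_j\to u\in(0,1)$ and $g(u)\neq t$, then for large $j$ we have $u_j\in W_j$ if
and only if $u\in W$.
\end{lem}

\begin{proof}
By Scheff\'e's lemma $F_j\to F$ uniformly. Hence $Q_j\to Q$ and $g_j\to g$
locally uniformly. For uniform $U$, the variables $g_j(U)$ converge to $g(U)$,
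whose $\alpha$-quantile is unique. So $t_j\to t$, and the last claim follows.
\end{proof}

For unimodal densities the lemma gives $w_j\to w$.

\begin{lem}\label{lem:limit}
Suppose that under $P$ the difference
$p_{\psihat}(\cdot|X_{n+1})-p_\psi(\cdot|X_{n+1})$ tends to zero locally
uniformly, in probability. Suppose that $U=F_\psi(Y|X)$ has a continuous
distribution function $G$, and that $g_\psi\{G(U)|X\}\neq t_\psi(X)$ almost
surely. Then the coverage of $\Ct$ tends to $P\{G(U)\in W_\psi(X)\}$.
\end{lem}

The last hypothesis is automatic when $X$ takes finitely many values, because
$G(U)$ is uniform.

\begin{proof}
Let $U_i=F_\psi(Y_i|X_i)$. By exchangeability and Scheff\'e's lemma,
$\E|\Uhat_i-U_i|=\E|\Uhat_{n+1}-U_{n+1}|\to0$. So the empirical distribution
function of the $\Uhat_i$ converges uniformly to $G$ in probability, and
\[
  \max_{0\leq j\leq n+1}\left|G(\Uhat_{[j]})-\frac{j}{n+1}\right|=o_P(1).
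\]
With $V$ as in Lemma~\ref{lem:lower}, this gives $V=G(U_{n+1})+o_P(1)$. The
outcome is covered if $V\in W_{\psihat}(X_{n+1})$. Conversely, if it is covered,
applying $G$ to \eqref{region} shows that $G(U_{n+1})$ is within $o_P(1)$ of
$W_{\psihat}(X_{n+1})$. Couple the samples so that the test observation is the
same for all $n$, and apply Lemma~\ref{lem:cont} along almost surely convergent
subsequences.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:equiv}}

Suppose that (a) holds. Then $\omega_\psi=1-\alpha$, and Lemma~\ref{lem:lower}
gives (c). The same lemma shows that \eqref{region}, with $\psihat$ replaced by
a fixed $\psi'$, is a valid pooled method. When $\psi'$ is the true parameter,
its endpoints on the PIT scale are uniform order statistics, or $0$ or $1$, and
they converge to the endpoints of the window. If the window contains $0$ or
$1$, then the density exceeds $t$ near that end of $\Y$, so that end is finite.
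Hence the endpoints also converge on the scale of $y$, which proves (b).

Now suppose that (a) fails at $\psi,x_0,x_1$. Write $W_j$ and $Q_j$ for the two
windows and quantile functions, and let
$\Delta=\mathbf 1_{W_0}-\mathbf 1_{W_1}$. The windows are different and have
equal measure. So the integer-valued function $\Delta$ equals $1$ on some
interval and $-1$ on another, and it is not almost everywhere equal to a
continuous function. On $C_c^\infty(0,1)$, the functional
$\zeta\mapsto\int\zeta\Delta$ is therefore not a linear combination of finitely
many integrals against continuous functions. We can thus choose a smooth,
compactly supported $\zeta$ with $|\zeta|\leq1$ and
\[
  \int\zeta=0,\qquad \int\zeta\,(S\circ Q_j)=0\quad(j=0,1),\qquad
  \int\zeta\Delta<0 .
\]
For (b) we may take $S=0$. Fix a small $\varepsilon>0$. Under $P$, let $X$ be
uniform on $\{x_0,x_1\}$, and let $Y$ given $X=x_j$ have density
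\[
  p_\psi(y|x_j)\left[1+(-1)^j\varepsilon\,\zeta\{F_\psi(y|x_j)\}\right].
\]
The conditional means of $S(Y)$ are those of the model, $U=F_\psi(Y|X)$ is
exactly uniform, and
\begin{equation}\label{deficit}
  P\{Y\in C_\psi(X)\}=P\{U\in W_\psi(X)\}
  =1-\alpha+\frac{\varepsilon}{2}\int\zeta\Delta<1-\alpha .
\end{equation}
By Assumption 2 and Lemma~\ref{lem:limit}, this is the limiting coverage of
$\Ct$. So (c) fails.

To show that (b) fails, let $P_0$ be the model distribution with the same
design. For $\psi'$ at distance $\delta$ from $\psi$ and $u\in(0,1)$, put
\[
  y_j=Q_{\psi'}(u|x_j),\qquad
  r_j=\frac{p_\psi(y_j|x_j)}{p_{\psi'}(y_j|x_j)},\qquad
  \zeta_j=\zeta\{F_\psi(y_j|x_j)\}.
\]
The density of $F_{\psi'}(Y|X)$ at $u$ is $(r_0+r_1)/2$ under $P_0$. Under $P$
it is multiplied by
\[
  1+\varepsilon\,\frac{r_0\zeta_0-r_1\zeta_1}{r_0+r_1}.
\]
For small $\delta$, both $\zeta_j$ vanish outside a fixed compact subset of
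$(0,1)$. On that subset, Assumption 1 gives $r_j=1+O(\delta)$ and
$\zeta_j=\zeta(u)+O(\delta)$. So this likelihood ratio is $1+O(\delta)$
uniformly in $u$. It has mean one, and hence the likelihood ratio of $n$ PIT
values has second moment at most $\exp(Kn\delta^2)$ for a constant $K$.

Take an asymptotically minimal pooled method, with its sequence $\tilde\psi_n$
for $P_0$. Keep this sequence and draw the data from $P$ instead. Since
$n|\tilde\psi_n-\psi|^2$ is bounded in probability, the Cauchy--Schwarz
inequality shows that $\nu\{C(x_j)\triangle C_\psi(x_j)\}$ still tends to zero
in probability. The coverage then tends to \eqref{deficit}. A valid method
would have coverage at least $1-\alpha$ given $\tilde\psi_n$, so the method is
not valid. \qed

\subsection*{Proof of Theorem~\ref{thm:free}}

For fixed $k$, Gaussian densities are translates of one another, and gamma
densities are rescalings about their finite endpoint. Their windows agree.

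For the converse, fix $\theta$ and let
$\gamma=c'''(\theta)/c''(\theta)^{3/2}$ be the skewness of $p_\theta$. Let $f_k$
and $F_k$ be the density and distribution function of the standardized average
of $k$ draws. Some $f_k$ is bounded, so some power of the modulus of the
characteristic function is integrable. The Edgeworth expansions of
\citet[Theorem 1 of XVI.2 and Theorem 1 of XVI.4]{feller1971} then give,
uniformly in $s$,
\begin{align*}
  f_k(s)&=\phi(s)+\frac{\gamma(s^3-3s)\phi(s)}{6\sqrt k}+o(k^{-1/2}),\\
  F_k(s)&=\Phi(s)+\frac{\gamma(1-s^2)\phi(s)}{6\sqrt k}+o(k^{-1/2}).
\end{align*}
Applying such expansions to shortest intervals is classical; see
\citet{hall1988}.

Let $z=\Phi^{-1}(1-\alpha/2)$. By Lemma~\ref{lem:cont}, the density threshold
of $f_k$ equals $\phi(z_k)$ for some $z_k\to z$. Uniform convergence puts every
solution of $f_k(s)=\phi(z_k)$ within $o(1)$ of $z$ or $-z$. Since
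$\phi'(\pm z)=\mp z\phi(z)\neq0$, the first expansion shows that every solution
has the form
\[
  s=\pm z_k+\frac{\gamma(z^2-3)}{6\sqrt k}+o(k^{-1/2}).
\]
The density is above the threshold between the two groups of solutions and
below it outside them. At these solutions the second expansion gives
\[
  F_k(s)=\Phi(\pm z_k)-\frac{\gamma\phi(z)}{3\sqrt k}+o(k^{-1/2}).
\]
The window has length $1-\alpha$, so $\Phi(-z_k)=\alpha/2+o(k^{-1/2})$. Its left
endpoint is therefore
\[
  \frac{\alpha}{2}-\frac{\gamma\phi(z)}{3\sqrt k}+o(k^{-1/2}).
\]

Common windows thus force $\gamma$ to be the same for all $\theta$, that is,
$\{(c'')^{-1/2}\}'=-\gamma/2$ is constant. If $\gamma=0$, then $c$ is quadratic
and the family is Gaussian. Otherwise
$c(\theta)=-4\gamma^{-2}\log|\theta-\theta_0|$ plus an affine function, for
some $\theta_0\notin\Theta$. This is the cumulant function of a gamma
family. \qed

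\subsection*{Proof of Theorem~\ref{thm:fixed}}

Cases (a) and (b) have common windows, as above. In case (c) the window is
always $[0,1-\alpha]$ or always $[\alpha,1]$.

Conversely, suppose that the windows are common at every level, and write
$h=e^{-\ell}$. The function $D_\theta(u)=\nu\{v:g_\theta(v)>g_\theta(u)\}$ is
continuous in $u$, and it is a strictly decreasing function of $g_\theta(u)$.
The set $\{D_\theta<1-\alpha\}$ is the window, up to finitely many points. Hence
$D_\theta$ does not depend on $\theta$, and for all $u,v,\theta,\theta'$,
\begin{equation}\label{order}
  g_\theta(u)\leq g_\theta(v)\iff g_{\theta'}(u)\leq g_{\theta'}(v).
\end{equation}
If one $g_\theta$ is monotone, we are in case (c). Assume from now on that none
is.

\medskip\noindent\emph{Step 1: each quantile sweeps out $\Y$.}
Implicit differentiation of $F_\theta\{Q_\theta(u)\}=u$ gives, with
$q=Q_\theta(u)$,
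\begin{equation}\label{speed}
  \frac{\partial q}{\partial\theta}
  =\frac{u(1-u)}{g_\theta(u)}
   \left\{\E_\theta(Y|Y>q)-\E_\theta(Y|Y<q)\right\}>0 .
\end{equation}
Fix $\theta_0\in\Theta$ and let $\theta\uparrow\sup\Theta$. If
$\sup\Theta=\infty$, then for $y<y'$ in $\Y$,
\[
  \frac{F_\theta(y)}{1-F_\theta(y')}\leq
  e^{-(\theta-\theta_0)(y'-y)}\frac{F_{\theta_0}(y)}{1-F_{\theta_0}(y')}\to0 .
\]
If $\sup\Theta<\infty$, then $c(\theta)\to\infty$ by regularity and Fatou's
lemma. So
$F_\theta(y)\leq e^{(\theta-\theta_0)y+c(\theta_0)-c(\theta)}\to0$ for every
real $y$, and in particular $\sup\Y=\infty$. In both cases
$Q_\theta(u)\to\sup\Y$. The lower end is symmetric. Thus
$\theta\mapsto Q_\theta(u)$ is an increasing $C^1$ diffeomorphism from $\Theta$
onto $\Y$.

\medskip\noindent\emph{Step 2: the densities are smooth and log-concave.}
A continuous function that is not monotone has a local extremum, say at $u_0$.
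By \eqref{order}, $u_0$ is an extremum of the same type, on the same
neighborhood, for every $g_\theta$. Put $m(\theta)=Q_\theta(u_0)$. Take
$\theta_1<\theta_2$ close together and write $m_i=m(\theta_i)$. If $u_0$ were a
local minimum, then
\[
  \theta_1m_1-\ell(m_1)\leq\theta_1m_2-\ell(m_2),\qquad
  \theta_2m_2-\ell(m_2)\leq\theta_2m_1-\ell(m_1).
\]
Adding gives $(\theta_2-\theta_1)(m_2-m_1)\leq0$, contrary to \eqref{speed}.
So $g_\theta$ has no local minimum. It increases strictly up to $u_0$ and
decreases strictly after it, and $m(\theta)$ is the mode of $p_\theta$. The two
inequalities are now reversed, which gives
\[
  \theta_1\leq\frac{\ell(m_2)-\ell(m_1)}{m_2-m_1}\leq\theta_2 .
\]
By Step 1, $\ell$ is differentiable on $\Y$ and $\ell'=m^{-1}$. Hence $\ell$ is
$C^2$ with $\ell''>0$. Then $F_\theta(y)$ is jointly $C^2$, so $m$ is $C^2$ and
$\ell$ is $C^3$.

\medskip\noindent\emph{Step 3: if $\Theta=\R$, the family is Gaussian.}
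Let $H(\theta)=g_\theta(u_0)$ be the height of the mode, and let
$\kappa(\theta)=\ell''\{m(\theta)\}=1/m'(\theta)$. Since $p_\theta\leq H$,
\[
  \E_\theta(Y|Y>m)-m\geq\frac{1-u_0}{2H},\qquad
  m-\E_\theta(Y|Y<m)\geq\frac{u_0}{2H}.
\]
Substituting in \eqref{speed} gives
\begin{equation}\label{height}
  H^2\geq c_0\kappa,\qquad c_0=u_0(1-u_0)/2 .
\end{equation}
From $Q_\theta'=1/g_\theta$ and $g_\theta'=\theta-\ell'\circ Q_\theta$, we obtain
$g_\theta''(u_0)=-\kappa/H$ and $g_\theta'''(u_0)=-\ell'''(m)/H^2$. For small
$s>0$, define $s^*>0$ by $g_\theta(u_0-s^*)=g_\theta(u_0+s)$. Taylor's theorem
gives
\[
  s^*=s+\frac{A}{3}s^2+o(s^2),\qquad
  A=\frac{g_\theta'''(u_0)}{g_\theta''(u_0)}=\frac{\ell'''(m)}{\kappa H}.
\]
By \eqref{order}, $s^*$ does not depend on $\theta$, and so neither does $A$.
Now $\kappa'=\ell'''(m)/\kappa=AH$. If $A\neq0$, then \eqref{height} shows that
$(\sqrt\kappa)'$ has a fixed sign and absolute value at least
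$|A|\sqrt{c_0}/2$. This is impossible for a positive function on all of $\R$.
So $A=0$ and $\ell$ is quadratic. Since $\ell'$ maps $\Y$ onto $\R$, we have
$\Y=\R$, and the family is Gaussian.

\medskip\noindent\emph{Step 4: if $\Theta\neq\R$, the family is gamma.}
After reflecting $y$ if necessary and shifting $\theta$, we may assume that
$\sup\Theta=0$. Then $\sup\Y=\infty$, the function $h$ is increasing, and
$\ell'(y)\to0$ as $y\to\infty$. If $\inf\Y$ is finite, shift it to $0$.

We first check that $g_\theta$ vanishes at both ends of $(0,1)$. At an infinite
end of $\Y$ this follows from unimodality. Suppose that $\inf\Y=0$ and
$h(0+)>0$. Then $\Theta=(-\infty,0)$. As $\theta\to-\infty$ we have $m\to0$, and
convexity gives $|\theta|m=-\ell'(m)m\leq\ell(0+)-\ell(m)\to0$. Because $h$ is
increasing,
\[
  \frac{u_0}{1-u_0}
  =\frac{\int_0^me^{\theta y}h(y)\,dy}{\int_m^\infty e^{\theta y}h(y)\,dy}
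  \leq e^{|\theta|m}-1\to0,
\]
which is a contradiction. Thus each $u<u_0$ has a partner $u^*>u_0$ of equal
density, and $u^*\to1$ as $u\to0$. By \eqref{order}, the partner is the same
for all $\theta$.

Fix $\theta\in\Theta$ and $\rho>1$. By l'H\^opital's rule,
$p_\theta(y)/\{1-F_\theta(y)\}\to-\theta$ as $y\to\infty$. So
$g_\theta(u)/g_{\theta/\rho}(u)\to\rho$ as $u\to1$. Passing to partners gives
the same limit as $u\to0$. The map $T_\rho=Q_{\theta/\rho}\circ F_\theta$
therefore satisfies
\[
  T_\rho(y)>y,\qquad
  T_\rho'(y)=\frac{g_\theta\{F_\theta(y)\}}{g_{\theta/\rho}\{F_\theta(y)\}}
  \to\rho\quad\text{as }y\downarrow\inf\Y .
\]
If $\inf\Y=-\infty$, the second statement gives $T_\rho(y)-y\to-\infty$, which
contradicts the first. Hence $\inf\Y=0$, and $T_\rho(y)/y\to\rho$ as
$y\downarrow0$.

Let $K(y)=\int_0^yh$. As $y\downarrow0$ we have
$F_\theta(y)\sim e^{-c(\theta)}K(y)$. The identity
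$F_{\theta/\rho}\circ T_\rho=F_\theta$ then gives
$K\{T_\rho(y)\}/K(y)\to e^{c(\theta/\rho)-c(\theta)}$. For
$1<\rho_1<\rho<\rho_2$ and small $y$, we have
$T_{\rho_1}(y)\leq\rho y\leq T_{\rho_2}(y)$. Since $K$ is increasing and $c$ is
continuous,
\[
  \lim_{y\downarrow0}\frac{K(\rho y)}{K(y)}=e^{c(\theta/\rho)-c(\theta)} .
\]
The left side does not involve $\theta$. Differentiating the exponent at
$\rho=1$ shows that $-\theta c'(\theta)$ is a constant $a>0$. So
$c(\theta)=-a\log(-\theta)$ plus a constant, and the family is gamma. \qed

\subsection*{Proof of Theorem~\ref{thm:worst}}

\emph{Lower bounds.} Every unimodal window contains $[\alpha,1-\alpha]$, so
Lemma~\ref{lem:lower} gives the lower bound in (a).

For (b) it suffices to show that $w\leq\alpha/2$, since every window then
contains $[\alpha/2,1-\alpha]$. An inverse Gaussian density is proportional to
$e^{-J}$, where $J(y)=\frac32\log y+Ay+B/y$ and $A,B>0$. It is unimodal. Let
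$a<b$ have equal density, and let $L=(b-a)/\log(b/a)$. The equation $J(a)=J(b)$
reads $B/(ab)=A+3/(2L)$, so
\[
  J'(a)+J'(b)=\frac{3}{2ab}\left(a+b-\frac{a^2+b^2}{L}\right)
  +A\left(2-\frac{a^2+b^2}{ab}\right)\leq0,
\]
where we used $L\leq(a+b)/2$. Regard the two tail probabilities as functions of
the common density value $t$. Both vanish at $t=0$. Their derivatives are
$1/|J'(a)|$ and $1/J'(b)$, and the first is at most the second. Hence
$w\leq\alpha/2$.

\medskip\noindent\emph{Two separated groups.}
The examples vary only the first predictor, so we take $d=1$. Let $X$ be
uniform on $\{0,1\}$, and suppose that the limiting windows are
$[w_j,w_j+1-\alpha]$, $j=0,1$. Suppose also that for some $v$,
\[
  P(U>v|X=0)+P(U\leq v|X=1)\leq\eta .
\]
Then $|G(v)-1/2|\leq\eta/2$, and $X=\mathbf 1\{G(U)>1/2\}$ except with
probability $\eta$. The variable $G(U)$ is uniform and $\alpha\leq1/2$. By
Lemma~\ref{lem:limit}, the limiting coverage is at most
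\begin{equation}\label{separated}
  1-\alpha-w_0+w_1+\eta .
\end{equation}

\noindent\emph{Upper bound in (a).}
Let $Y=(2X-1)\cot\delta+Z$, with $Z$ standard normal and independent of $X$.
The mean of \eqref{secant} is $\tan\theta$, so the fitted values of $\theta$ at
$x=1$ and $x=0$ tend to $\pm(\pi/2-\delta)$. We have
\[
  p_{\pi/2-\delta}(y)=\frac{e^{-\delta y}\sin\delta}{1+e^{-\pi y}} .
\]
After the outcome is multiplied by $\delta$, this density converges to the
standard exponential density as $\delta\to0$, locally uniformly on
$(0,\infty)$. Lemma~\ref{lem:cont} gives $w_1\to0$, and symmetry gives
$w_0\to\alpha$. Under $P$, the variable $U$ tends in probability to $1-1/e$
given $X=1$, and to $1/e$ given $X=0$. With $v=1/2$, the bound
\eqref{separated} tends to $1-2\alpha$.

\medskip\noindent\emph{Upper bound in (b).}
Write the working density as
$\{\lambda/(2\pi y^3)\}^{1/2}\exp\{-\lambda(y-\mu)^2/(2\mu^2y)\}$. Let $Y$ be
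gamma with shape $s>1$, with mean $1$ at $X=0$ and mean $M$ at $X=1$. The
fitted means $\hat\mu_j$ are the group averages, and $1/\hat\lambda$ is the
average of $1/Y_i-1/\hat\mu_{X_i}$. Therefore
$\hat\lambda\to2(s-1)/(1+1/M)$.

Let $M\to\infty$. The fitted density at $x=1$ converges locally uniformly to
the L\'evy density, that of $2(s-1)/Z^2$. So $w_1$ tends to the lower tail
probability $w_L$ of the L\'evy window. Moreover, $U\to1$ in probability given
$X=1$, while given $X=0$ it has a limit law on $(0,1)$. We may therefore take
$\eta\to0$. Now let $s\to\infty$. The standardized fitted density at $x=0$
converges locally uniformly to $\phi$, so $w_0\to\alpha/2$. Thus
\eqref{separated} tends to $1-3\alpha/2+w_L$.

It remains to bound $w_L$. The density of $1/Z^2$ at $y=z^{-2}$ is
$z^3\phi(z)$. Its highest density region corresponds to $z_1<|Z|<z_2$, where
$z_1<\sqrt3<z_2$ and $z_1^3\phi(z_1)=z_2^3\phi(z_2)$. We have
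$2z_1\phi(z_1)\leq\Prob(|Z|<z_1)\leq\alpha\leq1/2$. This gives $z_1<0.68$, then
$\phi(z_1)>0.3$, and then $z_1^2\leq3\alpha^2$. Hence
\[
  w_L=2\Phi(-z_2)\leq\frac{2\phi(z_2)}{z_2}
  =\frac{2z_1^3\phi(z_1)}{z_2^4}\leq\frac{\alpha z_1^2}{9}
  \leq\frac{\alpha^3}{3}.
\]

\noindent\emph{Part (c).}
Take $h(y)=\{\phi(y+M)+\phi(y-M)\}/2$. Then $\Theta=\R$ and
\[
  p_\theta(y)=(1-q)\,\phi(y-\theta+M)+q\,\phi(y-\theta-M),\qquad
  q=\frac{1}{1+e^{-2M\theta}},
\]
with mean $\mu=\theta+M(2q-1)$.

Two bounds hold for all $M$ and $\theta$. First, choose $z$ with
$2\Phi(-z)=\alpha/2$. The points within $z$ of the two centers have probability
at least $1-\alpha/2$ and total length at most $4z$. So the threshold satisfies
$\alpha\leq\alpha/2+4zt$, that is, $t\geq t_0=\alpha/(8z)$. Second,
$|(g_\theta^2)'|=2|p_\theta'\circ Q_\theta|\leq1/2$.

Let $\varepsilon=t_0^2$, which is less than $1/2$. Choose
$\theta=\beta_0+\beta_1x$ and a density for $X$ on $[0,1]$ so that $q$ is
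uniform on $[\varepsilon,1-\varepsilon]$. Let $Y=\mu(X)+E$, with $E$ uniform on
$[-1,1]$ and independent of $X$. The mean is correct and the log likelihood is
strictly concave, so the MLE converges to $(\beta_0,\beta_1)$.

The outcome is at distance at least $2M\varepsilon-1$ from both centers. As
$M\to\infty$, we therefore have $g_\theta(U)=p_\theta(Y)=o(1)$ and
$U=1-q+o(1)$, uniformly over the support of $P$. The second fact gives
$|G(U)-U|\leq\varepsilon+o(1)$. For a large fixed $M$, it follows that
\[
  g_\theta\{G(U)\}^2\leq\varepsilon/2+o(1)<t_0^2
\]
almost surely. By Lemma~\ref{lem:limit}, the coverage tends to zero. \qed

\subsection*{Proof of Proposition~\ref{prop:price}}

Let $f_n(x,u)$ be the probability that $Q_\psi(u|x)\in C(x)$ when the PIT values
are iid uniform. Given $x_1,\ldots,x_J$, define $P$ as follows. Draw a uniform
$U$, let $X$ be the first $x_j$ that minimizes $f_n(x_j,U)$, and set
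$Y=Q_\psi(U|X)$. The PIT values are iid uniform under $P$, so the coverage is
\begin{equation}\label{minimum}
  \int_0^1\min_jf_n(x_j,u)\,du .
\end{equation}

(a) The hypothesis gives $f_n(x,\cdot)\to\mathbf 1_{W_\psi(x)}$ in $L^1$. So
\eqref{minimum} tends to $\nu\{\bigcap_jW_\psi(x_j)\}$. The windows are closed,
and hence their intersection over $\X$ equals the intersection of countably
many of them. The limit can thus be made arbitrarily close to $\omega_\psi$.

(b) The rule converges to the equal-tailed interval. After a reflection, assume
that $w\leq\alpha/2$. A log-concave density has a nondecreasing hazard rate, so
$Q(u)$ is a concave function of $s=-\log(1-u)$. Each endpoint of
$[\alpha/2,1-\alpha/2]$ is at least the corresponding endpoint of
$[w,w+1-\alpha]$. The chord of this concave function over the first interval is
therefore no steeper than the chord over the second. On the scale of $s$, the
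intervals have lengths $\log\{(2-\alpha)/\alpha\}$ and
$\log\{(1-w)/(\alpha-w)\}\geq\log(1/\alpha)$. This gives the bound.

(c) Let $X$ be uniform on two points at which $\theta=\pm(\pi/2-\delta)$. Let
$Q$ be the quantile function at the positive value, and let
$f=\min_jf_n(x_j,\cdot)$. Validity and \eqref{minimum} give
$\int f\geq1-\alpha$. By symmetry, the expected length under the model is at
least
\[
  \frac12\int_0^1f(u)\{Q'(u)+Q'(1-u)\}\,du .
\]
Log-concavity makes $g$ concave, so $Q'=1/g$ is convex. The function in braces
is then convex and symmetric about $1/2$. Subject to $0\leq f\leq1$ and
$\int f\geq1-\alpha$, the integral is smallest for
$f=\mathbf 1_{[\alpha/2,1-\alpha/2]}$. So the expected length is at least
$Q(1-\alpha/2)-Q(\alpha/2)$.

Both highest density regions have length at most $Q(v+1-\alpha)-Q(v)$ for any
$0<v<\alpha$. As $\delta\to0$, we have $\delta Q(u)\to-\log(1-u)$. Letting
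$\delta\to0$ and then $v\to0$ gives the ratio $\Lambda_\alpha$. \qed

\end{document}
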